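# Covariance Decomposition into Sparse Markov and Independence Domains Needs Polynomially Many Samples without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the statistical limits of splitting a $p\times p$ covariance matrix into a sparse Markov component and a sparse independence component. Janzamin and Anandkumar gave conditions under which the split is unique, and showed that under mutual incoherence $O(d^2\log p)$ samples recover it, where $d$ is the maximum degree. For either component alone, incoherence is known to be unnecessary. We show that for the combination, removing it makes the sample complexity polynomial in $p$ for every estimator. For each $\delta>0$, there is a constant degree at which $p^{1-\delta}$ samples do not suffice to recover the Markov graph, even if its edges have constant strength and the condition numbers are arbitrarily close to one. More precisely, when the eigenvalues are within a factor $1+\varepsilon$ of one and $d$ is large, the minimax sample complexity is $p^{1-\Theta(\log(1/\varepsilon)/\log d)}$. For an independence graph with edges of constant strength, the limiting exponent is $1/2$ instead: $p^{1/2-\delta}$ samples can be insufficient, while $O(\sqrt p\log^2p)$ suffice.

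**Keywords:** Covariance decomposition, minimax lower bounds, mutual incoherence, sparsistency, moment matching.

## 1. Introduction

Sparsity allows a Gaussian model on $p$ variables to be learned from far fewer than $p$ samples. In an *independence* model the covariance matrix is sparse, and thresholding recovers it (Bickel & Levina, 2008). In a *Markov* model the precision matrix is sparse, and the $\ell_1$-penalized likelihood recovers it under a mutual incoherence condition (Ravikumar et al., 2011). At bounded degree and constant edge strength, both need only $O(\log p)$ samples.

Janzamin & Anandkumar (2012; 2014) combined the two models. They write the covariance as $\Sigma=J^{-1}+R$, where the off-diagonal entries of $J$ are clipped at a level $\lambda$ and the residual $R$ is supported on the clipped entries. They prove that $\Sigma$ and $\lambda$ determine both components. Under additional incoherence conditions, their convex program recovers both from $O(d^2\log p)$ samples.

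For Markov models, incoherence turned out to be a requirement of the estimator only. Eigenvalue bounds are enough (Ren et al., 2015), and even these can be dropped for graph recovery (Misra et al., 2020). It is natural to expect the same of the combined model, and Janzamin & Anandkumar (2014) report good numerical performance when their conditions are not fully met. In this paper, we show that this expectation fails by nearly a full power of $p$.

### Summary of Contributions

We keep the identifiability conditions of Janzamin and Anandkumar, and replace incoherence by the requirement that the eigenvalues of $J$ and $\Sigma$ are within a factor $1+\varepsilon$ of one. Put $\kappa:=\log(1/\varepsilon)/\log d$. For fixed $\varepsilon\le1/2$, fixed large $d$, and $p\to\infty$, we obtain the following worst-case sample sizes.

| Target | Entries bounded below | Necessary | Sufficient |
|---|---|---|---|
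| Markov graph | those of $J$ | $p^{1-300\kappa}$ | $p^{1-\kappa/150}$ |
| Independence graph | those of $R$ | $p^{1/2-150\kappa}$ | $O(\sqrt p\log^2p)$ |

We also identify the cause under exact statistics. The map $\Sigma\mapsto(J,R)$ can magnify entrywise errors by a factor $p^{1/2-\Theta(\kappa)}$, and by no more.

The lower bounds rest on an explicit tree-shaped model. Deleting edges at its root can be compensated exactly, level by level, without losing sparsity, so that $\Sigma$ changes only at the leaves. The changes there are tiny but numerous, so they could still be detected in aggregate. We hide them by randomizing the model at the leaves.

The earlier lower bounds that we know for this model are inherited from the Markov case and are logarithmic in $p$ (Wang et al., 2010; Ren et al., 2015). Eldan (2011) proved that estimating one precision entry takes linearly many samples, but without sparsity. Chen et al. (2026) use entrywise amplification by an inverse Gram matrix in sparse regression, where the loss is polynomial in the sparsity.

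Several of our tools are borrowed. Moment-matching priors for nonsmooth functionals are due to Lepski et al. (1999) and Cai & Low (2011). Hiding weak edges at random locations is standard in covariance estimation (Cai & Zhou, 2012; Ren et al., 2015). Lemma 1 is the classical flat spectrum of a bent function (Rothaus, 1976). The upper bounds use the exponential weights of Combes & Thomas (1973), firm thresholding (Gao & Bruce, 1997), and one-step debiasing (Janková & van de Geer, 2015).

## 2. Background and Problem Statement

**Notation:** We write $\|U\|$, $\|U\|_F$ and $\|U\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $\langle U,V\rangle:=\mathrm{Tr}(U^TV)$. The smallest modulus of a nonzero off-diagonal entry of $U$ is $U_{\min}$. Coordinate vectors are denoted by $e_i$.

### 2.1. The Decomposition Model

**Definition 1** (Model class). *For $d\ge2$ and $\varepsilon,\lambda>0$, let $\mathcal C=\mathcal C(p,d,\varepsilon,\lambda)$ be the set of pairs $(J,R)$ of symmetric $p\times p$ matrices such that:*

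- *(A.0) $J\succ0$.*
- *(A.1) $|J_{ij}|\le\lambda$ for $i\ne j$.*
- *(A.2) $R_{ii}=0$, and for $i\neq j$, $R_{ij}\ne0$ if and only if $|J_{ij}|=\lambda$.*
- *(A.3) $R_{ij}J_{ij}\le0$.*
- *(B) The graph of $J$ has maximum degree at most $d$, and the eigenvalues of $J$ and of $\Sigma:=J^{-1}+R$ lie in $[1/M,M]$, where $M:=1+\varepsilon$.*

The off-diagonal supports of $J$ and $R$ are the Markov and independence graphs. Conditions (A.0)–(A.3) are those of Janzamin & Anandkumar (2012). Their Theorem 2 also assumes incoherence and covariance control conditions, (A.4)–(A.5), on blocks of $J^{-1}\otimes J^{-1}$. When $n=\Omega(d^2\log p)$ and $R_{\min}=\Omega(\sqrt{\log p/n})$, it gives entrywise error $O(\sqrt{\log p/n})$ in both components and recovers the independence graph. With a similar bound on $J_{\min}$, it also recovers the Markov graph.

### 2.2. Problem Statement

**Estimation Problem:** We observe $n$ independent samples from $\mathcal N(0,\Sigma)$, with sample covariance $\widehat\Sigma$, and we know $d,\varepsilon,\lambda$. How large must $n$ be to recover the components without (A.4)–(A.5)?

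**Definition 2** (Hard family). *A subset of $\mathcal C$ is $n$-hard if there are nodes $a\ne b$ and priors $\pi_0,\pi_1$ on the subset such that $J_{ab}=-R_{ab}=h\lambda$ under $\pi_h$, and the two mixture laws of the $n$ samples are within total variation distance $1/10$.*

On an $n$-hard family, every estimator of either graph fails with probability at least $0.45$ for some member, since it yields a test of $h$. The same holds for estimating $J$ or $R$ with entrywise error below $\lambda/2$.

## 3. Analysis under Exact Statistics

### 3.1. Assumptions for the Lower Bounds

All lower bounds assume

$$0<\varepsilon\le 1/2,\qquad d\ge\varepsilon^{-300},\qquad p\text{ sufficiently large in terms of }\varepsilon,d. \tag{1}$$

We have not optimized the constants. Let $q$ be the largest power of two with $2q^4\le d$, let $m:=q^2$, and let $L$ be the largest integer with $(2m)^L\le p$. Set

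$$\beta:=\frac{\varepsilon}{100},\qquad \lambda:=\frac{4\beta}{q},\qquad \rho:=\frac{70}{\beta^2q},\qquad \tau:=\rho^L. \tag{2}$$

Thus $\lambda\ge\varepsilon d^{-1/4}/25$ does not depend on $p$. By (1), $q\ge100\beta^{-3}$, so $\rho\le\beta$. Since $d<32m^2\le(2m)^3$, we have $(5\rho)^{-2}\ge2m\,\varepsilon^{49}\ge(2m)^{1-147\kappa}$. Hence, for large $p$,

$$(5\rho)^{-2L}\ge p^{1-300\kappa}. \tag{3}$$

### 3.2. Formulation of the Hard Models

**Lemma 1.** *There are adjacency matrices $A_1,\dots,A_4$ of edge-disjoint $r$-regular graphs on $m$ nodes, with $r\ge m/10$, and a perfect matching $P$ contained in $A_1$, with the following property. All five matrices are diagonal in one orthonormal basis of vectors in $\{\pm1/q\}^m$. One basis vector is constant, and on the others the eigenvalues of each $A_i$ have modulus at most $q$.*

A *cell* is a set of $m$ nodes, and its *modes* are these basis vectors. We arrange cells in a tree with depths $0,\dots,L-1$. All modes of the root, and the nonconstant modes of the other cells, are called *outgoing*. Each outgoing mode at depth less than $L-1$ has its own child cell. The outgoing modes at depth $L-1$ are *terminal*. There are at most $m^L$ terminal modes and at most $2m^L$ cell nodes.

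We build models for two hypotheses $h\in\{0,1\}$. Let

$$J^\circ:=I+\lambda(A_1-A_2)+\tfrac\lambda2(A_3-A_4),\qquad C^\circ:=(J^\circ)^{-1}+\beta^2I .$$

On a cell $v$, the principal blocks of $J^{-1}$, $J$ and $R$ will be

$$C_v=C^\circ+D_v,\qquad J_v=J^\circ+F_v,\qquad R_v=-\lambda(A_1-A_2)-D_v. \tag{4}$$

At the root, $D_v=F_v=-(1-h)\lambda P$. For an outgoing mode $f$ of $v$, define

$$c:=f^TC_vf,\qquad k:=f^TJ_vf,\qquad \omega:=(c-1/k)/\beta^2 .$$

A superscript $h$ indicates the hypothesis when needed. If $f$ has child $v'$, we set

$$D_{v'}=\frac xrA_1,\quad F_{v'}=\frac yrA_3,\qquad x:=\frac1\omega-1-\beta^2,\quad y:=\omega+\beta^2k\omega^2-1. \tag{5}$$

To assemble the cells, note that if $H\succ0$, $g^TH^{-1}g=\beta^2\omega$ and $z:=H^{-1}g$, then

$$\begin{pmatrix}c&g^T\\ g&H\end{pmatrix}^{-1}=\begin{pmatrix}k&-kz^T\\-kz&H^{-1}+kzz^T\end{pmatrix}. \tag{6}$$

We define $J^{-1}$ to be block diagonal in an orthonormal basis containing all modes. To *close* $f$ with some other basis vectors means to give $J^{-1}$ the block $\left(\begin{smallmatrix}c&g^T\\ g&H\end{smallmatrix}\right)$ on $f$ and those vectors. A nonterminal outgoing mode is closed with the constant mode of its child, using $g=\beta$ and $H=1/\omega$.

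A *completion* gives each terminal mode its own group of at most $m$ new nodes, and closes it with vectors supported on that group. We require that:

- $\|g\|=\beta$ and $\|H^{-1}-I\|\le2\beta$;
- each unused basis vector of the group is an eigenvector of $J$ with eigenvalue within $2\beta$ of one;
- $R$ is block diagonal over cells and groups, with norm at most $\beta$ on each group.

All remaining nodes are isolated and have unit variance.

**Lemma 2.** *The recursion is well defined, and the following hold.*

*a) Every outgoing mode has $|k-1|\le13\beta$ and $|\omega-1|\le\beta$.*

*b) Every terminal mode has $|k^0-k^1|\le\tau$ and $|\omega^0-\omega^1|\le\tau$.*

*c) Every completion satisfies (A.0) and (B), and the graph of $\Sigma$ has degree at most $d$. On the cell nodes, (A.1)–(A.3) hold, $J_{\min}\ge\beta/(2m)$, $R_{\min}\ge\lambda/2$, and $\Sigma$ does not depend on $h$. On each edge $(a,b)$ of $P$ in the root, $J_{ab}=-R_{ab}=h\lambda$.*

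### 3.3. Guarantees and Main Results

For any $\varepsilon>0$ and $d\ge2$, define

$$\eta:=\operatorname{arsinh}\frac1{24M^5\varepsilon},\qquad \alpha:=\frac{4\eta}{\log(2d+1)},\qquad \Lambda:=\sum_{l=1}^pl^{-\alpha}.$$

Under (1), $\eta\ge\log(1+1/(183\varepsilon))\ge\log(1/\varepsilon)/183$. Therefore $\alpha\ge\kappa/140$ and $\Lambda\le2p^{1-\kappa/140}$. All proofs are in the appendices.

**Theorem 1** (Sensitivity of the decomposition).

*a) For all parameter values, any two members of $\mathcal C$ satisfy*

$$\|J-J'\|_\infty+\|R-R'\|_\infty\le26M^4\sqrt{d\Lambda}\;\|\Sigma-\Sigma'\|_\infty .$$

*b) Under (1)–(2), there are two members of $\mathcal C$ with $\|J-J'\|_\infty\ge\lambda$, $\|R-R'\|_\infty\ge\lambda$ and $\|\Sigma-\Sigma'\|\le p^{-1/2+150\kappa}$.*

Thus the worst-case entrywise Lipschitz constant of the decomposition is $p^{1/2-\Theta(\kappa)}$.

## 4. Sample Analysis

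### 4.1. Estimators

The *minimum distance estimator* is a member $(\widetilde J,\widetilde R)$ of $\mathcal C$ whose covariance $\widetilde\Sigma$ minimizes $\|\widetilde\Sigma-\widehat\Sigma\|_\infty$ up to an additive $1/n$. We make no claim about its running time.

When $R_{\min}\ge\theta$ for a known $\theta$, we refine it as follows. Put $s:=1/(9M^2)$ and $T:=\lceil2s^{-2}\log p\rceil$, and split the data into $T+1$ batches. One batch gives $\widetilde\Sigma$, and the others have sample covariances $\widehat\Sigma_0,\dots,\widehat\Sigma_{T-1}$. Let $\Pi$ be the Frobenius projection onto

$$\mathcal K:=\{X=X^T:\ (2M)^{-1}I\preceq\widetilde\Sigma-X\preceq2MI\}.$$

Let $\varphi(u)=0$ for $u\le s^2\theta/4$ and $\varphi(u)=u$ for $u\ge\theta/2$, with linear interpolation in between. Let $\mathcal T$ set the diagonal of a matrix to zero and apply $u\mapsto\operatorname{sign}(u)\varphi(|u|-s\lambda)$ to the other entries. Starting from $X_0:=\widetilde\Sigma-I$, iterate

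$$K_t:=(\widetilde\Sigma-X_t)^{-1},\quad G_t:=K_t-K_t(\widehat\Sigma_t-\widetilde\Sigma)K_t,\quad X_{t+1}:=\Pi\,\mathcal T(X_t-sG_t). \tag{7}$$

### 4.2. Guarantees and Main Results

**Theorem 2** (Markov graph).

*a) Under (1)–(2), the members of $\mathcal C$ with $J_{\min}\ge\varepsilon/(200\sqrt d)$ form an $n$-hard family whenever $n\le p^{1-300\kappa}$.*

*b) For all parameter values and $n\ge\log p$, with probability at least $1-1/p$,*

$$\|\widetilde J-J\|_\infty+\|\widetilde R-R\|_\infty\le CM^5\sqrt{d\Lambda\log p/n},$$

*where $C$ is absolute. In particular, under (1), for fixed $\theta>0$ and large $p$, thresholding $\widetilde J$ at $\theta/2$ recovers the signed Markov graph if $J_{\min}\ge\theta$ and $n\ge p^{1-\kappa/150}$.*

**Theorem 3** (Independence graph).

*a) Under (1)–(2), there is $c_1=c_1(\varepsilon,d)>0$ such that the members of $\mathcal C$ with $R_{\min}\ge\lambda/2$ and $J_{\min}\ge c_1\sqrt{\log p/n}$ form an $n$-hard family whenever $d^2\log p\le n\le p^{1/2-150\kappa}$.*

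*b) Fix any $\varepsilon,d,\lambda,\theta$. For large $p$, there is a sample size $n=O(\sqrt p\log^2p)$ at which thresholding $X_T$ at $\theta/2$ recovers the signed independence graph with probability at least $1-1/p$, for every member of $\mathcal C$ with $R_{\min}\ge\theta$.*

**Remark 1 (Comparison with the incoherent case):** Apart from (A.4)–(A.5), the models of Theorem 3a meet every hypothesis under which Janzamin and Anandkumar obtain entrywise consistency and residual sparsistency. Both conclusions fail for every estimator. In all our hard models $\Sigma$ is itself sparse, so it is easy to estimate in spectral norm. The difficulty lies only in the split.

**Remark 2 (The convex program is nearly optimal):** Let $\widehat J$ minimize $\langle\widehat\Sigma,X\rangle-\log\det X+\gamma\sum_{i\ne j}|X_{ij}|$ subject to (A.0)–(A.1), which is the program of Janzamin and Anandkumar. Suppose $\gamma\ge\|\widehat\Sigma-\Sigma\|_\infty$, and put $\Delta=\widehat J-J$. By (A.2)–(A.3), $\langle R,\Delta\rangle\ge0$. As in Rothman et al. (2008), the penalty absorbs the noise off the support of $J$, so first-order optimality gives

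$$\frac{\|\Delta\|_F^2}{M(M+\|\Delta\|_F)}\le\langle J^{-1}-\widehat J^{-1},\Delta\rangle\le2\gamma\sqrt{p(d+1)}\,\|\Delta\|_F .$$

Thus $O(p\log p)$ samples and thresholding recover Markov edges of constant strength. By Theorem 2a, no method improves on this by more than a factor $O(p^{300\kappa}\log p)$ in the worst case.

## 5. Conclusion

In this paper, we showed that sparsity, identifiability and good conditioning do not give covariance decomposition a logarithmic sample complexity. As the degree grows, the sample complexity exponent tends to $1$ for the Markov graph and to $1/2$ for the independence graph. Each lower bound uses small entries in the component that is not being recovered, and we do not treat the case where both $J_{\min}$ and $R_{\min}$ are constant. We also leave open the sharp coefficients of $\kappa$ and the smallest degree at which polynomially many samples are needed.

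## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Take the additive group $\mathbb F_q^2$ as the node set, and its characters divided by $q$ as the basis. This basis diagonalizes every Cayley graph. Fix an $\mathbb F_2$-linear surjection $\sigma:\mathbb F_q\to\mathbb F_2^3$. For $e\ne0$, let $S_e:=\{(u,v):\sigma(uv)=e\}$. These sets are disjoint, omit zero, and have size $r=q(q-1)/8\ge m/10$.

The indicator of $S_e$ is $\frac18\sum_\psi\psi(e)\psi(\sigma(uv))$, summed over the characters of $\mathbb F_2^3$. For nontrivial $\psi$, put $\chi=\psi\circ\sigma$. Every character of $\mathbb F_q^2$ has the form $\chi(u'u+v'v)$, and

$$\sum_{u,v}\chi(uv+u'u+v'v)=q\,\chi(u'v').$$

The trivial $\psi$ contributes nothing to nontrivial character sums. So the nonconstant eigenvalues of the Cayley graph of $S_e$ have modulus at most $7q/8$. Take four of these graphs, and let $P$ be generated by a single generator of the first. ∎

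**Proof of Lemma 2.** a) Let $c^\circ,k^\circ$ be the eigenvalues of $C^\circ,J^\circ$ on $f$. Then $c^\circ-1/k^\circ=\beta^2$ and $|k^\circ-1|\le3\lambda q=12\beta$. We show by induction on depth that $|c-c^\circ|,|k-k^\circ|\le1/q$. This holds at the root because $\lambda\le1/q$. It implies $|k-1|\le13\beta$ and $|\omega-1|\le3/(\beta^2q)\le\beta$, and so $|x|,|y|\le2\beta$. On the outgoing modes of the child, $A_i/r$ has eigenvalues of modulus at most $10/q$. The deviations there are at most $20\beta/q\le1/q$.

b) Suppose $|c^0-c^1|,|k^0-k^1|\le\delta$ at an outgoing mode. By a), $|\omega^0-\omega^1|\le3\delta/\beta^2$, and by (5),

$$|x^0-x^1|,\ |y^0-y^1|\le2|\omega^0-\omega^1|+\delta\le7\delta/\beta^2 .$$

At the outgoing modes of the child, the differences in $c$ and $k$ are therefore at most $\rho\delta$. We start from $\delta=\lambda$ at the root, and conclude using $3\lambda/\beta^2\le\rho$.

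c) On the constant mode, $J^\circ$ and $C^\circ$ have eigenvalues $1$ and $1+\beta^2$. By (5), $C_{v'}$ and $J_{v'}$ have eigenvalues $1/\omega$ and $\omega+\beta^2k\omega^2$ there, as (6) requires. Distinct modes of a cell lie in distinct blocks, so the principal blocks of $J^{-1}$ and $J$ are indeed given by (4).

The sum $C_v+R_v$ does not depend on $h$. Between a cell and a child with constant mode $f'$, the block of $\Sigma$ is $\beta ff'^T$, which does not depend on $h$ either. The corresponding entries of $J$ have modulus $k\beta\omega/m\in[\beta/(2m),\lambda)$.

Within a nonroot cell, $|x|/r,|y|/r\le\lambda/4$, and the nonzero off-diagonal entries are:

| | on $A_1$ | on $A_2$ | on $A_3$ | on $A_4$ |
|---|---|---|---|---|
| $J$ | $\lambda$ | $-\lambda$ | $\lambda/2+y/r$ | $-\lambda/2$ |
| $R$ | $-\lambda-x/r$ | $\lambda$ | $0$ | $0$ |

The root has the same table with $x=y=0$, except that $J_{ab}=-R_{ab}=h\lambda$ on $P$. This proves the claims about entries.

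In the graphs of $J$ and $\Sigma$, a cell node has neighbors only in its own cell, its parent cell, and at most $m$ children or groups. A group node has neighbors only in its group and one cell. All degrees are thus at most $m^2+2m\le d$.

Finally, (6) and a) give $\|J-I\|\le15\beta$, so $\|J^{-1}-I\|\le17\beta$. Also $\|R\|\le2q\lambda+2\beta=10\beta$. Hence $\|\Sigma-I\|\le27\beta\le\varepsilon/(1+\varepsilon)$, and (A.0) and (B) follow. ∎

## Appendix B. Proofs of Theorems 2a and 1b

We use a standard Gaussian integral. Let $\ell_E$ be the likelihood ratio of $n$ samples from $\mathcal N(0,I+E)$ with respect to $\mathcal N(0,I)$. If $\|E\|,\|E'\|<1$, then under the latter law,

$$\mathbb E[\ell_E\ell_{E'}]=\det(I-EE')^{-n/2}. \tag{8}$$

In this appendix, implied constants depend on $\varepsilon$ and $d$ only. Put $\xi:=2^L\tau$, so that $\xi\to0$ and $\tau/\xi\to0$ as $p\to\infty$.

**The completion.** Give each terminal mode $f$ the $q$ pairs of new nodes $(a_j,b_j)$, $0\le j<q$. Exactly one pair will be clipped, and the parity of its index will equal $h$. For large $L$, the total number of nodes is at most $(2+2q)m^L\le p$.

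Put $u_j:=(e_{a_j}+e_{b_j})/\sqrt2$ and $w_j:=(e_{a_j}-e_{b_j})/\sqrt2$. For both values of $h$, define the numbers

$$\nu:=\omega^0-2\tau,\qquad \nu^h:=\nu+q(\omega^h-\nu),\qquad t^h:=1/\nu-1/\nu^h,$$

$$U^h:=\big(\nu^h+k^h\beta^2(\nu^h)^2/q+2\lambda\big)^{-1},\qquad V_j:=U^{j\bmod2}-t^{j\bmod2}.$$

By Lemma 2b, $0<t^h=O(\tau)$, $\nu^h=\nu+O(\tau)$, and $U^h$ and $V_j$ both equal $U^0+O(\tau)$.

Under hypothesis $h$, choose an index $i=i_f\in\{0,\dots,q-1\}$ with $i\equiv h\pmod2$. Put $\nu_i:=\nu^h$ and $\nu_j:=\nu$ for $j\ne i$. Complete the model as follows.

- Close $f$ with $w_0,\dots,w_{q-1}$, using $g=\beta q^{-1/2}\mathbf 1$ and $H=\operatorname{diag}(1/\nu_j)$. This is allowed because the $\nu_j$ have average $\omega^h$.
- Make $u_j$ an eigenvector of $J^{-1}$, with eigenvalue $U^h$ if $j=i$ and $V_j+\xi(i-j)^2$ otherwise.
- On the group, set $R=t^h(w_iw_i^T-u_iu_i^T)$. Its only nonzero entries are $R_{a_ib_i}=R_{b_ia_i}=-t^h$.

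By Lemma 2a, this is a completion for large $L$.

**Membership in the class.** By (6),

$$2J_{a_jb_j}=u_j^TJu_j-\big(\nu_j+k^h\beta^2\nu_j^2/q\big).$$

For $j=i$ this equals $2\lambda$, by the definition of $U^h$. For $j\ne i$ it equals

$$2\lambda-\Big[\frac1{V_j}-\frac1{V_j+\xi(i-j)^2}\Big]+O(\tau).$$

The bracket lies in $[\xi/2,2q^2\xi]$, so $\lambda/2<J_{a_jb_j}<\lambda$ for large $L$.

The entries of $J$ between the cell and pair $j$ have modulus $k^h\beta\nu_j/(\sqrt2q^{3/2})$. Those between distinct pairs $j,l$ have modulus $k^h\beta^2\nu_j\nu_l/(2q)$. Both lie in $[\beta/(2m),\lambda)$. With Lemma 2c, the model is in $\mathcal C$ and has $J_{\min}\ge\beta/(2m)\ge\varepsilon/(200\sqrt d)$.

**The observed covariance.** For every $j$, including $j=i$, we have $w_j^T\Sigma w_j=1/\nu$ and

$$\Sigma u_j=\big(V_j+\xi(i-j)^2\big)u_j. \tag{9}$$

On the orthogonal complement of all the vectors $u_j$, the matrix $\Sigma$ depends neither on $h$ nor on the indices. Hence any two of these covariances differ in spectral norm by at most $q^2\xi\le(5\rho)^L$, for large $L$. With (3) and Lemma 2c, this proves Theorem 1b.

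**Indistinguishability.** Under $\pi_h$, draw the indices independently over terminal modes, giving probability $2^{2-q}\binom{q-1}{i}$ to each $i\equiv h$. By (9), the data split into a part whose law is fixed and one independent part for each terminal mode.

Fix a terminal mode. Its part consists of $n$ samples of $q$ independent Gaussians with the variances in (9). Let $\ell_i$ be their likelihood ratio with respect to the variances $V_j$, and put $\zeta_j:=\xi/V_j\le2\xi$. By (8), $\mathbb E[\ell_i\ell_{i'}]=\Psi_{ii'}(1)$, where

$$\Psi_{ii'}(z):=\prod_j\big(1-z\zeta_j^2(i-j)^2(i'-j)^2\big)^{-n/2}=\sum_{l\ge0}\psi_l(i,i')z^l .$$

The coefficient $\psi_l$ is a polynomial of degree at most $2l$ in $i$. Coefficientwise comparison with $(1-4\xi^2q^4z)^{-nq/2}$ gives $0\le\psi_l\le\vartheta^l$, where $\vartheta:=2nq^5\xi^2$. By (3), $\vartheta\le2q^5(4/25)^L\le4^{-L}$ for large $L$.

The difference of the two priors on $i$ is $\mu(i)=(-1)^i2^{2-q}\binom{q-1}i$. It has $\sum_i|\mu(i)|=2$ and annihilates polynomials of degree at most $q-2$. So all terms with $l<q/2$ cancel, and the total variation distance $\delta_f$ for this part satisfies

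$$4\delta_f^2\le\mathbb E\Big(\sum_i\mu(i)\ell_i\Big)^2\le4\sum_{l\ge q/2}\vartheta^l\le8\cdot2^{-Lq}.$$

Summing over the at most $q^{2L}$ terminal modes, the total distance is at most $\sqrt2\,(q^22^{-q/2})^L$, which tends to zero. ∎

## Appendix C. Proof of Theorem 3a

Now put $\xi:=L/(100n)$. By (3), $n\le1/\tau$, so $\xi\ge\tau$ for large $L$. Since $L\le\log p$, we also have $\xi\le1/(100d^2)$.

**The completion.** Add one node $t_f$ for each terminal mode $f$, and a pool of $Q:=(2m)^L/2$ further nodes. For large $L$, at most $p$ nodes are used. Under either prior, let $\phi$ be a uniformly random injection from the terminal modes into the pool. Define

$$V_f:=\xi+\max(1/\omega^0,1/\omega^1),\qquad \sigma_f:=(V_f-1/\omega^h)^{1/2}.$$

By Lemma 2, $\xi\le\sigma_f^2\le3\xi$, so $\sigma_f\le1/d$. Close $f$ with $e_{t_f}$ and $e_{\phi(f)}$, using

$$g=\binom\beta0,\qquad H=\begin{pmatrix}V_f&\sigma_f\\\sigma_f&1\end{pmatrix},\qquad H^{-1}=\omega^h\begin{pmatrix}1&-\sigma_f\\-\sigma_f&V_f\end{pmatrix}.$$

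Set $R=0$ on the new nodes. Then $g^TH^{-1}g=\beta^2\omega^h$, and this is a completion. By (6), the new off-diagonal entries of $J$ have moduli

$$k\beta\omega/q,\qquad k\beta\omega\sigma_f/q,\qquad \sigma_f(\omega+k\beta^2\omega^2),$$

all of which lie in $[\beta\sqrt\xi/(2q),\lambda)$. So the model is in $\mathcal C$ with $R_{\min}\ge\lambda/2$. It has $J_{\min}\ge c_1\sqrt{\log p/n}$ because $L\ge\log p/(2\log 2m)$.

**Indistinguishability.** We have $\Sigma=\Sigma^\circ+E_\phi$, where

$$E_\phi:=\sum_f\sigma_f\big(e_{t_f}e_{\phi(f)}^T+e_{\phi(f)}e_{t_f}^T\big)$$

and $\Sigma^\circ\succeq I/2$ depends on neither $h$ nor $\phi$. It suffices to show that each mixture approaches $\mathcal N(0,\Sigma^\circ)^{\otimes n}$ in total variation. Adding independent $\mathcal N(0,\Sigma^\circ-I/2)$ noise cannot increase this distance, so we may replace $\Sigma^\circ$ by $I/2$. By (8), the $\chi^2$ divergence then satisfies

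$$1+\chi^2=\mathbb E_{\phi,\phi'}\det(I-4E_\phi E_{\phi'})^{-n/2}=\mathbb E_{\phi,\phi'}\det(I-B)^{-n}.$$

Here $\phi'$ is an independent copy of $\phi$, and $B_{ff'}:=4\sigma_f\sigma_{f'}\mathbf 1\{\phi(f)=\phi'(f')\}$.

The matrix $B$ is a weighted partial permutation. So $\det(I-B)$ is a product over its cycles, and each factor is at least $1-12\xi\ge e^{-24\xi}$. The union $S$ of the cycles satisfies $\phi(S)=\phi'(S)$. For a fixed set of size $l$, this event has probability $1/\binom Ql$. Summing over sets, and using $24n\xi=0.24L$,

$$1+\chi^2\le\sum_{l=0}^{m^L}\binom{m^L}{l}\binom Ql^{-1}e^{0.24Ll}\le\sum_{l\ge0}\big(2\,(e^{0.24}/2)^L\big)^l\longrightarrow1 .\qquad∎$$

## Appendix D. Proofs of Theorems 1a and 2b

**Proof of Theorem 1a.** Put $\Delta:=J-J'$ and $E:=\Sigma'-\Sigma$, so that

$$E=J^{-1}\Delta J'^{-1}+(R'-R).$$

By (A.1)–(A.3), $R_{ij}J_{ij}=-\lambda|R_{ij}|\le R_{ij}J'_{ij}$, and the same holds with the two models exchanged. Therefore

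$$\Delta_{ij}(R'-R)_{ij}\ge0\quad\text{for all }i,j. \tag{10}$$

Fix an entry $(a,b)$, possibly diagonal. Let the *level* of node $i$ be its distance from $\{a,b\}$ in the union of the two Markov graphs, truncated at $p$. Put $w_i:=e^{-\eta\,\mathrm{level}(i)}$ and $W:=\operatorname{diag}(w_i)$. The union graph has degree at most $2d$, so the $l$-th closest node to $a$, or to $b$, is at distance at least $\log l/\log(2d+1)$. Hence $\sum_iw_i^4\le2\Lambda$.

Let $J_+$ retain the entries of $J$ whose row level exceeds their column level by one. It consists of submatrices of $J-I$ on disjoint rows and disjoint columns, so $\|J_+\|\le\varepsilon$. Thus

$$\|WJW^{-1}-J\|=\|(e^{-\eta}-1)J_++(e^\eta-1)J_+^T\|\le2\varepsilon\sinh\eta=\frac1{12M^5}.$$

It follows that $B:=WJ^{-1}W^{-1}$ has $\|B\|\le2M$ and $\|B-J^{-1}\|\le1/(6M^3)$. The same bounds hold for $B':=W^{-1}J'^{-1}W$ and $J'^{-1}$.

With $X:=W\Delta W$, we have $WEW=BXB'+W(R'-R)W$. By (10),

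$$\langle X,WEW\rangle\ge\langle X,BXB'\rangle\ge\langle X,J^{-1}XJ'^{-1}\rangle-\frac{\|X\|_F^2}{2M^2}\ge\frac{\|X\|_F^2}{2M^2}.$$

The symmetric matrix $X$ has at most $2d+1$ nonzero entries per row, so the sum of $w_i^2w_j^2$ over its support is at most $(2d+1)\sum_iw_i^4\le6d\Lambda$. By the Cauchy–Schwarz inequality,

$$\|X\|_F\le5M^2\sqrt{d\Lambda}\,\|E\|_\infty.$$

Since $w_a=w_b=1$, we have $|\Delta_{ab}|\le\|X\|_F$ and $|(R'-R)_{ab}|\le\|E\|_\infty+4M^2\|X\|_F$. The claim follows. ∎

**Proof of Theorem 2b.** We use the following case of the Hanson–Wright inequality (Rudelson & Vershynin, 2013). There is an absolute constant $C$ such that, for any fixed symmetric $B$, $\|\Sigma\|\le M$ and $n\ge\log p$,

$$\mathbb P\Big(|\langle B,\widehat\Sigma-\Sigma\rangle|>CM\|B\|_F\sqrt{\log p/n}\Big)\le2p^{-5}. \tag{11}$$

A union bound controls $\|\widehat\Sigma-\Sigma\|_\infty$. Since $\|\widetilde\Sigma-\Sigma\|_\infty\le2\|\widehat\Sigma-\Sigma\|_\infty+1/n$, Theorem 1a gives the result. ∎

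## Appendix E. Proof of Theorem 3b

Use batches of size $n':=\lceil A\sqrt p\log p\rceil$, with a constant $A\ge1$ to be chosen. Put $\gamma:=\sqrt{\log p/n'}$, so that $\sqrt p\,\gamma^2\le1/A$. Implied constants depend only on $\varepsilon$ and $d$, and matrix remainders are in spectral norm. We apply (11) a total of $O(p^2T^2)$ times, so for large $p$ all these bounds hold together with probability at least $1-1/p$.

**Step 1: The initial estimate.** We have

$$J(\Sigma-\widetilde\Sigma)\widetilde J=\widetilde J-J+J(R-\widetilde R)\widetilde J.$$

The right side has $O(1)$ nonzero entries in each row and column. The entries of the left side are $O(\|\Sigma-\widetilde\Sigma\|_\infty)=O(\gamma)$. Hence $\|\widetilde\Sigma-\Sigma\|=O(\gamma)$.

**Step 2: Contraction.** For $X\in\mathcal K$ and large $p$, the matrix $K(X):=(\Sigma-X)^{-1}$ has eigenvalues in $[1/(3M),3M]$. Its derivative $Y\mapsto K(X)YK(X)$ is self-adjoint with spectrum in $[s,1/s]$. So $X\mapsto X-sK(X)$ is $(1-s^2)$-Lipschitz in Frobenius norm on the convex set $\mathcal K$. The map $\Pi\mathcal T$ is $(1-s^2/2)^{-1}$-Lipschitz. The product of the two constants is at most $1-s^2/2$.

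Expanding $K(X_t)$ around $K_t$ and using Step 1,

$$G_t=K(X_t)-N_t+O(\gamma^2),\qquad N_t:=K_t(\widehat\Sigma_t-\Sigma)K_t. \tag{12}$$

**Step 3: The linear part of the error.** Let $\mathcal P$ restrict a matrix to the support of $R$. On symmetric matrices with that support, let $\mathcal LZ:=\mathcal P(Z-sJZJ)$. This operator is deterministic and self-adjoint, with norm at most $1-s^2$. Define $Z_0:=0$ and $Z_{t+1}:=\mathcal LZ_t+s\mathcal PN_t$. For $(i,j)$ in the support, put $E_{ij}:=(e_ie_j^T+e_je_i^T)/2$. Then

$$(Z_t)_{ij}=s\sum_{u<t}\big\langle K_u(\mathcal L^{t-1-u}E_{ij})K_u,\ \widehat\Sigma_u-\Sigma\big\rangle .$$

Each $K_u$ depends only on earlier batches and has norm at most $2M$. Applying (11) conditionally, the $u$-th term is $O(\gamma(1-s^2)^{t-1-u})$. So $\|Z_t\|_\infty=O(\gamma)$, and $\|Z_t\|=O(\gamma)$ by sparsity. In the same way, $\|N_t\|_\infty=O(\gamma)$. In particular, $R+Z_t\in\mathcal K$ for large $p$.

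**Step 4: The remainder.** Put $Y_t:=R+Z_t-s(J+JZ_tJ-N_t)$. On the support of $R$, (A.2)–(A.3) give $Y_t=R+s\lambda\operatorname{sign}(R)+Z_{t+1}$. Its other off-diagonal entries have modulus at most $s\lambda+O(\gamma)$. Since $R_{\min}\ge\theta$ and $\gamma\to0$, for large $p$ we have exactly

$$\Pi\mathcal T(Y_t)=R+Z_{t+1}.$$

Moreover, $J+JZ_tJ=K(R+Z_t)+O(\gamma^2)$. By (12), the noise $N_t$ cancels in the difference between $X_t-sG_t$ and $Y_t$. By Step 2, $\delta_t:=\|X_t-R-Z_t\|_F$ therefore satisfies

$$\delta_{t+1}\le(1-s^2/2)\,\delta_t+O(\sqrt p\,\gamma^2).$$

As $\delta_0=O(\sqrt p)$ and $(1-s^2/2)^T\le1/p$, we obtain $\|X_T-R\|_\infty=O(p^{-1/2}+1/A+\gamma)$. This is less than $\theta/2$ once $A$, and then $p$, are large enough. The number of samples used is $(T+1)n'=O(\sqrt p\log^2p)$. ∎
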